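# On the relationship between zero-free tubes, logconcave measures and probabilistic constrained programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi$ be a random vector in $R^r$ with bounded support, whose Laplace transform has no zeros at distance less than $\alpha$ from the real subspace. We prove that $\xi$ can be coupled with a random vector $\zeta$ having a logconcave density so that $|\xi-\zeta|\le C(r)/\alpha$ with probability one. The constant, which we do not compute, depends only on the dimension. No independence and no condition on the covariance matrix is needed. The theorem applies to linear images of strongly Rayleigh measures and to sums along Markov chains with uniformly comparable transition densities. The bound then depends on the size of the terms but not on their number. For such $\xi$, a probabilistic constrained problem lies between two convex problems with the same probability level. If the support is finite, the duality with multiobjective programming, known for the convexified problem, holds for the original problem up to a bounded shift of the right hand side.

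## 1 Introduction

The basic problem of programming under probabilistic constraint is

$$\begin{aligned}&\min c^Tx\\&\text{subject to}\quad Ax\ge b,\quad P(Tx\ge\xi)\ge p,\quad x\ge0,\end{aligned}\tag{1}$$

where $\xi$ is a random vector in $R^r$ and $0<p<1$. If $\xi$ has a logconcave density, then its distribution is a logconcave measure and (1) is a convex problem (Prékopa, 1971, 1973).

For discrete distributions convexity is lost. Suppose that $\xi$ has finite support and c.d.f. $F$. The minimal points $s_i$ of $\{z\mid F(z)\ge p\}$ are called $p$-efficient points (Prékopa, 1990). The probabilistic constraint is the disjunction of the inequalities $Tx\ge s_i$. Its convexification leads to the problem

$$\begin{aligned}&\min c^Tx\\&\text{subject to}\quad Ax\ge b,\quad Tx\ge\sum_i\lambda_is_i,\quad\sum_i\lambda_i=1,\quad x\ge0,\ \lambda\ge0,\end{aligned}\tag{2}$$

whose dual is the multiobjective problem

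$$\begin{aligned}&\max\Big\{\min_i s_i^Tz+b^Tu\Big\}\\&\text{subject to}\quad A^Tu+T^Tz\le c,\quad u\ge0,\ z\ge0.\end{aligned}\tag{3}$$

Prékopa (2007) developed this duality and pointed out that in the discrete case it concerns (2) rather than (1). He also considered dependent right hand sides $\xi=D\eta$, which he treated by passing to independent components.

This leaves open which discrete, dependent distributions are accessible to the convex theory, and at what loss. We give a sufficient condition under which the loss is a bounded perturbation of $\xi$. Below, $|\cdot|$ is the Euclidean norm and $B(x,t)$ is a closed ball.

**Definition 1.** A random vector $\xi\in R^r$ with bounded support is *$\alpha$-zero-free* if $M(z)=Ee^{z^T\xi}\ne0$ for all complex vectors $z$ with $|\operatorname{Im}z|<\alpha$.

**Theorem 1.** *For every $r$ there is a constant $C(r)$ with the following property. If $\xi\in R^r$ has bounded support and is $\alpha$-zero-free, then $\xi$ can be defined on one probability space with a random vector $\zeta$ that has a logconcave density and satisfies*

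$$|\xi-\zeta|\le C(r)/\alpha\quad\text{with probability }1.\tag{4}$$

The hypothesis is preserved, with the same $\alpha$, when independent random vectors are added. In this respect Theorem 1 is an analogue for measures of the Shapley–Folkman theorem (Starr, 1969), which bounds the nonconvexity of a sum of sets independently of the number of terms. The hypothesis also holds for sampling without replacement, random spanning trees, random matchings and Markov dependent demands, under the conditions given in Section 6. The order $1/\alpha$ is best possible. We do not estimate the growth of $C(r)$ from above.

The present paper is related to two lines of earlier work. The first concerns discrete forms of logconcavity. Dentcheva, Prékopa, Ruszczyński (2000) study problem (1) under a discrete concavity assumption on $F$. Odlyzko, Richmond (1985) prove unimodality of high convolution powers of certain distributions on the integers. Gurvits (2009) and Brändén, Huh (2020) obtain Newton type inequalities for the coefficients of classes of polynomials that include the homogeneous stable ones. These results compare individual probabilities and do not provide a coupling.

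The second line, which is the closest, concerns normal approximation. Central limit theorems were derived from zero-free regions by Lebowitz, Pittel, Ruelle, Speer (2016), Ghosh, Liggett, Pemantle (2017) and Michelen, Sahasrabudhe (2019). Under a condition on the third derivatives of $\log M$, Zaitsev (1986) obtains couplings with a normal vector in which the distance exceeds $t$ with probability exponentially small in $t$; see also Zaitsev (2025). For normal vectors the exceptional event cannot be removed, and in problem (1) it changes the level $p$. Theorem 1 has no exceptional event.

The paper is organized as follows. In Section 2 we derive estimates for $\log M$. In Section 3 we add normal noise to $\xi$ and remove the remaining oscillations of the density by an exact identity. The result is logconcave, but its tails are too heavy. In Section 4 we construct a logconcave function with the correct tails. In Section 5 we join the two and prove Theorem 1. Section 6 gives classes of zero-free distributions, and Section 7 returns to problems (1)–(3).

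## 2 Consequences of the absence of zeros

Replacing $\xi$ by $\alpha\xi$, we assume $\alpha=1$ in Sections 2–5. Let $\mu$ be the distribution of $\xi$. Let $\Lambda=\log M$ be the branch on the tube $|\operatorname{Im}z|<1$ that is real on $R^r$. For $\theta\in R^r$, the symbols $P_\theta,E_\theta$ refer to the tilted distribution $e^{\theta^Tx-\Lambda(\theta)}\mu(dx)$. It has mean $\nabla\Lambda(\theta)$ and covariance matrix $\Sigma(\theta)=\nabla^2\Lambda(\theta)$.

The reflection argument in the next proof is taken from Michelen, Sahasrabudhe (2019) and Eremenko, Fryntov (2021). The coefficient bound is the classical one for typically real functions.

**Lemma 1.** *For $\theta,s\in R^r$, real $t$ and complex vectors $z$ with $|z|\le1/8$, we have*

$$e^{-8|t||s|}s^T\Sigma(\theta)s\le s^T\Sigma(\theta+ts)s\le e^{8|t||s|}s^T\Sigma(\theta)s,\tag{5}$$

$$\left|\Lambda(\theta+z)-\Lambda(\theta)-z^T\nabla\Lambda(\theta)-\tfrac12z^T\Sigma(\theta)z\right|\le32|z|\,\bar z^T\Sigma(\theta)z.\tag{6}$$

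**Proof.** Let $v$ be a real unit vector, $f(w)=\Lambda(\theta+wv)$ and $U=\operatorname{Re}f$. Then $U(x+iy)\le U(x)$ for $|y|<1$. Since the support is bounded, $|U(x)|\le K(1+|x|)$ for some $K$.

Fix $0<b<1/2$. Harnack's inequality, applied to $K(2+|x|)-U$ on the unit disc centered at $x$, gives $U(x+iy)=O(1+|x|)$ for $|y|\le2b$. The harmonic function
$$U(x+iy)-U(x+i(2b-y)),\qquad 0\le y\le b,$$
is nonnegative for $y=0$ and zero for $y=b$. By the Phragmén–Lindelöf principle it is nonnegative in the strip. Differentiating at $y=b$, we obtain $\operatorname{Im}f'(x+ib)\ge0$.

Write $f'(w)=\sum a_nw^n$, where the $a_n$ are real. For $n\ge1$,
$$a_nb^n=\frac2\pi\int_0^\pi\operatorname{Im}f'(be^{i\phi})\sin n\phi\,d\phi .$$
Using $|\sin n\phi|\le n\sin\phi$ and letting $b\to1/2$, we get $|a_n|\le n2^{n-1}a_1$. In particular $|f'''(0)|\le8f''(0)$. Since $\theta$ is arbitrary, (5) follows.

The same bound shows that the homogeneous term $P_k$ of degree $k\ge3$ in the Taylor series of $\Lambda$ at $\theta$ satisfies
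$$|P_k(s)|\le(2|s|)^{k-2}s^T\Sigma(\theta)s\qquad(s\in R^r).$$
For complex $z$, the number $2^{-k}P_k(z)$ is a Fourier coefficient of the function $\phi\mapsto P_k(\operatorname{Re}(e^{i\phi}z))$. Hence $|P_k(z)|\le4(4|z|)^{k-2}\bar z^T\Sigma(\theta)z$. Summation over $k\ge3$ gives (6). □

Inequality (5) controls the variance only in the direction in which $\theta$ moves. For the other directions we have a weaker estimate. Put

$$D(a,s)=\Lambda(a+s)-\Lambda(a)-s^T\nabla\Lambda(a),\qquad g(a,s)=\Lambda(a)+\Lambda(a+s)-2\Lambda(a+s/2).$$

**Lemma 2.** *Let $\lambda=1+|s|$ and $g=g(a,s)$. Then $0\le g\le D(a,s)$ and, with an absolute constant $C$,*

$$s^T\Sigma(a)s\le C\lambda^2g,\qquad\Sigma(a+s)\preceq C\lambda^2\Sigma(a)+C\lambda^4gI.\tag{7}$$

*In the last inequality $a$ and $a+s$ may be interchanged.*

**Proof.** For $f(t)=\Lambda(a+ts)$ we have
$$g=\int_0^1\min(t,1-t)f''(t)\,dt,\qquad D(a,s)=\int_0^1(1-t)f''(t)\,dt.$$
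This gives the first assertion.

By (5), $f''$ varies by a bounded factor on intervals of length $2/\lambda$. Each $t\in[0,1+1/\lambda]$ lies in such an interval together with a subinterval of $[1/(4\lambda),1-1/(4\lambda)]$ of length $1/(4\lambda)$. Therefore $f''(t)\le C\lambda^2g$ for these $t$. This proves the first inequality in (7), and also $D(a,(1+1/\lambda)s)\le C\lambda^2g$.

Let $|v|=1$. By (5), $D(a,\pm v)\le Cv^T\Sigma(a)v$. The points $s\pm v/(\lambda+1)$ are convex combinations of $\pm v$ and $(1+1/\lambda)s$. Since $D(a,\cdot)$ is convex and nonnegative, its second difference at $s$ with step $v/(\lambda+1)$ is at most $Cv^T\Sigma(a)v+C\lambda^2g$. By (5), this second difference is at least $v^T\Sigma(a+s)v/(C\lambda^2)$. This proves (7). Finally, $g$ is symmetric in the two endpoints. □

## 3 A logconcave density for the smoothed random vector

### 3.1 Notation and local coordinates

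We use two large parameters. The first, $N$, is chosen in terms of $r$. The second, $R$, appears in Section 4 and is chosen in terms of $r$ and $N$. Constants implied by $\lesssim$ and $\asymp$, and exponents denoted by $C$, depend only on $r$ and $N$. Those implied by $\lesssim_R$ may also depend on $R$. None of them depends on $\xi$.

Let $\gamma$ be the normal density with mean $0$ and covariance matrix $NI$. We use two smoothed versions of $\mu$, with densities
$$\mu_G=\mu*\gamma,\qquad\mu_B(x)=\mu(B(x,1))/\operatorname{vol}B(0,1).$$
Put
$$\Lambda_N(z)=\Lambda(z)+\tfrac N2z^Tz,\qquad\Gamma(\theta)=\Sigma(\theta)+NI,\qquad\Delta(\theta)=\sqrt{\det\Gamma(\theta)},\qquad\|s\|_a^2=s^T\Gamma(a)s.$$
With $\beta(a,s)=\Delta^2(a+s)/\Delta^2(a)$, Lemma 2 gives

$$1+\|s\|_a+\beta(a,s)+\beta(a,s)^{-1}\lesssim(1+|s|+g(a,s))^C.\tag{8}$$

Let $V$ be the convex conjugate of $\Lambda_N$ on $R^r$, and let $\theta(x)=\nabla V(x)$. Then
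$$x=\nabla\Lambda(\theta(x))+N\theta(x),\qquad H(x):=\nabla^2V(x)=\Gamma(\theta(x))^{-1}\preceq I/N.$$

Given $x_0$, put $a=\theta(x_0)$ and $\Gamma=\Gamma(a)$. The *local coordinates* $y,h$ at $x_0$ are defined by
$$x=x_0+\Gamma^{1/2}y,\qquad\theta=a+\Gamma^{-1/2}h.$$
Write $\varepsilon=N^{-1/2}$. The symbol $O_*(t)$ denotes a function which, together with its $y$-derivatives of order at most two, is bounded by $t$ times a constant depending on $r$ **only**.

By (6), $\Lambda_N$ differs from its tangent function at $a$ by $h^Th/2+O(\varepsilon)$ for complex $|h|\le5$. By Cauchy's estimates, the derivatives of the error of any fixed order are $O(\varepsilon)$ for $|h|\le4$. The equation $\theta=\theta(x)$ thus reads $y=h+O(\varepsilon)$. Inverting it for large $N$, we obtain on $|y|\le2$

$$\begin{gathered}h=y+O_*(\varepsilon),\qquad\theta(x)=a+O_*(\varepsilon),\qquad\Gamma^{1/2}H(x)\Gamma^{1/2}=I+O_*(\varepsilon),\\V(x)=V(x_0)+a^T(x-x_0)+\tfrac12|y|^2+O_*(\varepsilon).\end{gathered}\tag{9}$$

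Fix a smooth function $\chi:R^r\to[0,1]$ that equals $1$ on $B(0,1/2)$ and $0$ outside $B(0,1)$.

### 3.2 Removal of the oscillations

The density $\mu_G$ need not be logconcave. Its oscillations are small in terms of $N$, but the curvature $H$ that would have to absorb them can be arbitrarily small. We therefore remove the high frequencies exactly, by adding a divergence.

**Theorem 2.** *Let $\xi$ be $1$-zero-free, and let $N$ be sufficiently large in terms of $r$. There is a smooth positive probability density $\rho$ such that, in the local coordinates at any point and for $|y|\le2$,*

$$\rho(x)=(2\pi)^{-r/2}\Delta(a)^{-1}e^{-V(x)}(1+O_*(\varepsilon)).\tag{10}$$

*In particular $\nabla^2\log\rho\preceq-H/2$. Moreover $\mu_B\lesssim\rho$, and for bounded Lipschitz functions $f$,*

$$\left|\int f(\mu_B-\rho)\right|\lesssim\int|\nabla f|\rho.\tag{11}$$

*Finally, there is $R_0=R_0(r,N)\ge1$ such that for all $x,\theta\in R^r$,*

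$$\mu(B(x,1))\lesssim e^{\Lambda(\theta)-\theta^Tx+|\theta|}/\Delta(\theta),\tag{12}$$

$$\mu(B(\nabla\Lambda(\theta),R_0))\gtrsim e^{\Lambda(\theta)-\theta^T\nabla\Lambda(\theta)-R_0|\theta|}/\Delta(\theta).\tag{13}$$

**Proof.** We invert the Laplace transform through the saddlepoint, as in Daniels (1954). The algebra in Step 1 is modelled on the weighted division formulas of Berndtsson (1983).

*Step 1. An identity.* Put $z=\theta(x)+iu$, where $u\in R^r$. For a smooth function $b(x,u)$ whose derivatives are bounded in $u$, locally uniformly in $x$, define

$$\mathcal I[b](x)=(2\pi)^{-r}\int b(x,u)M(z)e^{Nz^Tz/2-z^Tx}\,du .$$

Fourier inversion gives $\mathcal I[1]=\mu_G$. Introduce the operators
$$L_j=\partial_{x_j}+i\sum_lH_{jl}(x)\partial_{u_l}.$$
They commute, because $H$ is a Hessian. They satisfy $L_jz_k=0$ and $L_jx_k=\delta_{jk}$. Since $M$ is entire, differentiation and integration by parts in $u$ give

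$$\partial_{x_j}\mathcal I[b]=\mathcal I[(L_j-z_j)b].\tag{14}$$

Let $\kappa=1-\chi(1000u)$ and $q=\kappa\bar z/|z|^2$, so that $z^Tq=\kappa$. As a function of $(\theta,u)$, the vector $q$ is bounded together with each of its derivatives. Let $A$ be the matrix with entries
$$A_{jk}=L_jq_k=\sum_lH_{jl}(\partial_{\theta_l}+i\partial_{u_l})q_k,$$
and let $c_{jk}(t)$ be the cofactors of $I+tA$.

The entries of $I+tA$ are $L_j(x_k+tq_k)$, and the $L_j$ commute. Piola's identity therefore gives $\sum_jL_jc_{jk}=0$. We also have $L_j\kappa=\sum_lz_lA_{jl}$. Hence

$$\begin{aligned}\sum_j(L_j-z_j)\Big[e^{-t\kappa}\sum_kc_{jk}q_k\Big]&=e^{-t\kappa}\Big[\sum_{j,k}c_{jk}A_{jk}-\sum_{j,k,l}z_l(\delta_{jl}+tA_{jl})c_{jk}q_k\Big]\\&=\partial_t\big[e^{-t\kappa}\det(I+tA)\big].\end{aligned}$$

Apply the polynomial $((1+\partial_t)^{r+1}-1)/\partial_t$ in $\partial_t$ to both sides and put $t=0$. We obtain

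$$\sum_{j=1}^r(L_j-z_j)b_j=b_0-1,\qquad\text{where}\quad b_0=(1-\kappa+\partial_t)^{r+1}\det(I+tA)\big|_{t=0}.$$

Here $b_0,\dots,b_r$ are polynomials in $\kappa,q,A$ that depend only on $r$. Each of their $u$-derivatives is bounded uniformly in $(x,u)$, and $b_0=O_*(1)$ by (9).

For $|u|<1/2000$ we have $b_0=1$. For $|u|\ge1/1000$ we have $b_0=0$, because $\kappa=1$ and the determinant has degree at most $r$ in $t$. Define $\rho=\operatorname{Re}\mathcal I[b_0]$ and $J_j=\operatorname{Re}\mathcal I[b_j]$. By (14),

$$\rho-\mu_G=\operatorname{div}J.\tag{15}$$

*Step 2. Proof of (10).* For $|u|\le1/1000$, the factor multiplying $b$ in the integrand of $\mathcal I[b]$ is $e^{-V(x)}\varphi_{\theta(x)}(u)$, where
$$\varphi_\theta(u)=\exp\big(\Lambda_N(\theta+iu)-\Lambda_N(\theta)-iu^T\nabla\Lambda_N(\theta)\big).$$
Use local coordinates and put $w=\Gamma^{1/2}u$, so that $|u|\le\varepsilon|w|$. By (6), applied at $a$, we have for complex $|h|\le4$

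$$\left|\log\varphi_\theta(u)+\tfrac12|w|^2\right|\le32(4\varepsilon+|u|)(4+|w|)^2+O(\varepsilon(1+|w|)).$$

The right hand side is $O(\varepsilon(1+|w|)^3)$. For large $N$ it is also at most $2+|w|^2/4$. Thus

$$\varphi_\theta(u)=e^{-|w|^2/2}+O\big(\varepsilon(1+|w|)^3e^{-|w|^2/4}\big).\tag{16}$$

By Cauchy's estimates and (9), we may replace $O$ by $O_*$ when $\theta=\theta(x)$. Multiply by $b_0$, which equals $1$ for $|w|<\sqrt N/2000$, and integrate using $du=dw/\Delta(a)$. This gives (10). Differentiating its logarithm twice at $y=0$ gives the assertion on $\nabla^2\log\rho$.

*Step 3. The remaining estimates.* Take a nonnegative function that is at least $1$ on $B(0,1)$ and whose Fourier transform is bounded and supported in $B(0,1/1000)$. Parseval's formula and (16), with $h=0$, give Esseen's bound

$$\sup_xP_\theta(\xi\in B(x,1))\lesssim\int_{|u|\le1/1000}|\varphi_\theta(u)|\,du\lesssim1/\Delta(\theta).\tag{17}$$

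Removing the tilt, we get (12).

Let $b$ be one of $1,b_0,\dots,b_r$, and let $\theta=\theta(x)$. Then
$$\mathcal I[b](x)=e^{-V(x)}E_\theta\Psi(\xi-\nabla\Lambda(\theta)),$$
where $\Psi$ is the inverse Fourier transform of $b(x,u)e^{-N|u|^2/2}$. Uniformly in $x$ we have $|\Psi(v)|\lesssim(1+|v|)^{-r-1}$. By (17), for $t\ge1$,

$$e^{V(x)}|\mathcal I[b](x)|\lesssim P_\theta(|\xi-\nabla\Lambda(\theta)|\le t)+\frac1{t\Delta(\theta)}.$$

With $t=1$ this gives $\mu_G+|J|\lesssim\rho$, and so $\mu_B\lesssim\mu_G\lesssim\rho$. With $b=b_0$ and a large $t=R_0$, it gives, by (10), $P_\theta(|\xi-\nabla\Lambda(\theta)|\le R_0)\gtrsim1/\Delta(\theta)$. Every $\theta$ is of the form $\theta(x)$, so (13) follows.

The uniform density on $B(0,1)$ minus $\gamma$ is the divergence of a radial vector field. This field is bounded on the ball. Outside the ball its length at $v$ is a constant times $|v|^{1-r}\int_{|x|>|v|}\gamma$. Thus its length is $\lesssim\gamma$ everywhere. Convolving with $\mu$ and using (15), we see that $\mu_B-\rho$ is the divergence of a field of length $\lesssim\rho$. Since $\rho\lesssim e^{-V}$ is integrable, (11) follows. The choice $f=1$ gives $\int\rho=1$. □

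## 4 A logconcave function with the tails of $\xi$

Let $R\ge N+2\sqrt r$. Define $\psi_1$ by $\psi_1(0)=\psi_1'(0)=0$ and $\psi_1''(t)=(1+|t|)^{-3/2}$, and put
$$\psi(\theta)=R|\theta|+\sum_i\psi_1(\theta_i).$$
This function is convex and $2R$-Lipschitz, and $R|\theta|\le\psi(\theta)\le2R|\theta|$. Define $\tau$ by

$$\frac1{\tau(x)}=e^{-R}\int e^{\theta^Tx-\Lambda(\theta)-\psi(\theta)}\Delta^2(\theta)\,d\theta,\tag{18}$$

with $\tau(x)=0$ if the integral diverges. By Hölder's inequality, $\tau$ is logconcave.

When we substitute $\theta=a+s$ in (18), we use the measure $d\sigma=\Delta(a)\,ds$. It satisfies $\int(1+\|s\|_a)^{-r-1}d\sigma\lesssim1$.

**Lemma 3.** *With $R_1=2R+2R_0$ we have, for every $x$,*
$$\mu(B(x,1))\lesssim_R\tau(x)\lesssim_R\mu(B(x,R_1)).$$

**Proof.** Fix any $a$. On the ellipsoid $\|s\|_a\le1$ we have $D(a,s)\lesssim1$ by (5), and $\beta(a,s)\asymp1$ by (8). On at least half of this ellipsoid $s^T(x-\nabla\Lambda(a))\ge0$. Integration over that part gives

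$$1/\tau(x)\gtrsim_R e^{a^Tx-\Lambda(a)-\psi(a)}\Delta(a).\tag{19}$$

Suppose that $\tau(x)>0$. By (19), the function $\theta^Tx-\Lambda(\theta)-(2R+R_0)|\theta|$ tends to $-\infty$, so it attains its maximum at some $a$. The point $x'=\nabla\Lambda(a)$ satisfies
$$|x-x'|\le2R+R_0,\qquad a^T(x-x')=(2R+R_0)|a|.$$
Now (19) and (13) give
$$\tau(x)\lesssim_Re^{\Lambda(a)-a^Tx'-R_0|a|}/\Delta(a)\lesssim\mu(B(x',R_0)).$$
This proves the upper bound.

Suppose next that $\mu(B(x,1))>0$. By (12), the function $\theta^Tx-\Lambda(\theta)-2|\theta|$ attains its maximum at some $a$. By the optimality condition, its value at $a+s$ is smaller than the maximum by at least $D(a,s)\ge g(a,s)$. Using (12) at $a$, we obtain

$$\frac{\mu(B(x,1))}{\tau(x)}\lesssim\int e^{-g(a,s)-|a|-(R-2)|a+s|}\beta\,d\sigma\le\int e^{-g(a,s)-|s|}\beta\,d\sigma\lesssim1.$$

The last step follows from (8). □

Our first approximation to the density of $\zeta$ is $\rho\tau/(\rho+\tau)$. In passing to it from $\rho$ we lose the fraction
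$$\ell=\frac{\rho}{\rho+\tau}$$
of the mass. To put this mass back without destroying logconcavity, we need $\ell$ to vary slowly on the scale of the local coordinates. For a $C^2$ function $f$ put

$$[f](x)=|f(x)|+\sup_v|\partial_vf(x)|+\tfrac12\sup_v|\partial_v^2f(x)|,$$

where the suprema are over $v^TH(x)v\le1$. Note that $[f_1f_2]\le[f_1][f_2]$.

**Lemma 4.** *The set $\{\tau>0\}$ is open, $\ell$ is of class $C^2$ on $R^r$, and*
$$[\ell](x)\lesssim\big(R(1+|\theta(x)|)\big)^C.$$
*If $|\theta(x)|\le R/N$, then $\tau(x)>0$ and $[\ell](x)\lesssim R^Ce^{-R}$.*

**Proof.** Fix $x$ and put $a=\theta(x)$. Consider the concave function

$$\begin{aligned}W(s)&=(a+s)^Tx-\Lambda(a+s)-\psi(a+s)-V(x)\\&=-D(a,s)+Na^T(a+s)-\tfrac N2|a|^2-\psi(a+s).\end{aligned}\tag{20}$$

By (10), the quotient $Q=\rho/\tau$ satisfies
$$Q(x)\asymp e^{-R}\int e^{W}\beta\,d\sigma.$$
Let $W^*=\sup W$. If $W^*=\infty$, then $\tau(x)=0$ by (19). Assume that $W^*<\infty$, and put $S=R(1+|a|)+\max(W^*,0)$. By (20), $W^*-W(0)\le2S$.

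Let $G(s)=2W(s/2)-W(s)-W(0)$. By the choice of $\psi_1$,
$$G(s)\ge g(a,s)+\tfrac14|s|^2(1+|a|+|s|)^{-3/2}.$$
Hence $|s|\lesssim1+|a|+G(s)^2$, and (8) gives

$$1+\|s\|_a+\beta+\beta^{-1}\lesssim(S+G(s))^C.\tag{21}$$

The definition of $G$ also gives

$$W(s)\le W^*-\max(G(s)-2S,0).\tag{22}$$

From (21) and (22) we obtain

$$\int(1+\|s\|_a)^2e^{W}\beta\,d\sigma\lesssim e^{W^*}S^C.\tag{23}$$

In particular $\tau(x)>0$. Moreover $W$ tends to $-\infty$, and by concavity it does so at least linearly. Therefore $W^*$ stays finite when $x$ is changed slightly. Thus $\{\tau>0\}$ is open, and on this set (18) may be differentiated under the integral sign.

For a lower bound, let $s^*$ maximize $W$. If $\|v\|_a\le1$, then $W^*-W(v)\lesssim S$ by (20). By concavity, $W^*-W\lesssim1$ on the set
$$\{(1-1/S)s^*+v/S\mid\|v\|_a\le1\}.$$
This set has $\sigma$-measure $\asymp S^{-r}$. On it $G\lesssim S$ by (22), so $\beta\gtrsim S^{-C}$ by (21). Consequently

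$$\int e^{W}\beta\,d\sigma\gtrsim e^{W^*}S^{-C}.\tag{24}$$

Taking logarithms, we find that

$$S\lesssim R(1+|a|)+\log(1+Q(x)).\tag{25}$$

Keeping $a$ fixed, write $Q(x')$ as the product of $\rho(x')e^{a^Tx'}$ and $e^{-a^Tx'}/\tau(x')$. By (9) and (10), the first factor $f$ satisfies $[f](x)\lesssim f(x)$. Differentiating the second factor in a direction $v$ multiplies its integrand by $s^Tv$, and $|s^Tv|\le\|s\|_a$ if $v^TH(x)v\le1$. Hence (23) and (24) give $[Q](x)\lesssim S^CQ(x)$.

Since $\ell=Q/(1+Q)$, it follows that

$$[\ell](x)-\ell(x)\lesssim S^C\frac{Q(x)}{(1+Q(x))^2}.\tag{26}$$

Together with (25), this proves the first estimate on $\{\tau>0\}$. At the boundary of that set $Q\to\infty$, by Fatou's lemma. There $\ell\to1$, and its first and second derivatives tend to zero by (25) and (26). Since $\ell=1$ outside the set, $\ell$ is $C^2$ on $R^r$ and the estimate holds everywhere.

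Finally, if $N|a|\le R$, then (20) gives $W^*\le0$. Thus $S\le2R^2$, and $Q(x)\lesssim R^Ce^{-R}$ by (23). The last assertion follows from (26). □

## 5 Construction of the logconcave random vector

### 5.1 Restoring the lost mass

We move the mass $\ell\rho$ towards larger values of $\rho$, in steps of length at most one, and deposit it in the region $|\theta(x)|\le1$. Put

$$X(\theta)=\frac{\theta}{\sqrt{1+|\theta|^2}},\qquad\Phi(x)=x+X(\theta(x)).$$

Since $H\preceq I/N$, the map $\Phi$ is a diffeomorphism of $R^r$. One step carries mass from $\Phi(x)$ to $x$. Define

$$k(x)=\big(1-\chi(\theta(\Phi(x)))\big)\frac{\rho(\Phi(x))}{\rho(x)}\det\Phi'(x),$$

$$\ell_0=\ell,\qquad\ell_{n+1}=k\cdot(\ell_n\circ\Phi),\qquad\omega(x)=\chi(\theta(x))\sum_{n\ge0}\ell_n(x),\qquad\nu=(1-\ell+\omega)\rho.$$

**Lemma 5.** *If $N$ is sufficiently large in terms of $r$, and $R$ in terms of $r$ and $N$, then $\nu$ is a logconcave probability density and $\nu\asymp\min(\rho,\tau)$. For bounded Lipschitz functions $f$,*

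$$\left|\int f(\mu_B-\nu)\right|\lesssim\int\operatorname{Lip}\big(f|_{B(x,1)}\big)\rho(x)\,dx.\tag{27}$$

**Proof.** In the local coordinates at $x_0$, the map $\Phi$ is $y\mapsto y+O_*(\varepsilon)$. The first and second derivatives of $X$ are $O((1+|\theta|)^{-1})$, so $a^TX(\theta(x))=a^TX(a)+O_*(\varepsilon)$. Thus (9) and (10) give, for $|y|\le1$,

$$k=e^{-a^TX(a)}\big(1-\chi(a)+O_*(\varepsilon)\big).$$

If $\chi(a)<1$, then $a^TX(a)>1/5$. Hence $[k]\le e^{-1/5}+O(\varepsilon)$. By the chain rule and (9), $[f\circ\Phi](x)\le(1+O(\varepsilon))[f](\Phi(x))$. The constants here depend only on $r$. We now fix $N$ so large that all previous requirements hold and

$$0\le\ell_n\le0.9^n,\qquad[\ell_n](x)\le0.9^n[\ell](\Phi^n(x)).$$

We have $|\theta(\Phi^n(x))|\le|\theta(x)|+n/N$. By Lemma 4, the series defining $\omega$ converges locally in $C^2$. On the set $|\theta(x)|\le1$ the same lemma gives

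$$[\ell]+[\omega]\lesssim R^Ce^{-R}+\sum_{n>R-N}0.9^n(R(2+n))^C.$$

The right hand side tends to zero as $R\to\infty$. Fix $R$ so large that $[\ell]+[\omega]\le1/10$ on this set. There $\nabla^2\log(1-\ell+\omega)\preceq H/4$, and so $\nabla^2\log\nu\preceq0$ by Theorem 2. There also $\nu\asymp\rho=\min(\rho,\tau)$.

On the open set $|\theta(x)|>1$ we have $\omega=0$, so that $1/\nu=1/\rho+1/\tau$. A sum of logconvex functions is logconvex. Hence $\nabla^2\log\nu\preceq0$ on the whole open convex set $\{\nu>0\}=\{\tau>0\}$, and $\nu\asymp\min(\rho,\tau)$ everywhere.

A change of variables gives
$$\int f\,(1-\chi\circ\theta)\,\ell_n\rho=\int(f\circ\Phi)\,\ell_{n+1}\rho.$$
Summing over $n$, we obtain
$$\int f(\rho-\nu)=\sum_{n\ge1}\int(f\circ\Phi-f)\,\ell_n\rho .$$
This shows that $\int\nu=1$. Together with (11), it proves (27). □

### 5.2 Proof of Theorem 1

The parameters are now fixed, so all constants depend only on $r$. By Theorem 2 and Lemmas 3 and 5,

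$$\mu_B\lesssim\nu\asymp\min(\rho,\tau).\tag{28}$$

The weight $\rho$ in (27) still has tails that are too heavy. We correct this with the map
$$\Pi(x)=x-N\theta(x)=\nabla\Lambda(\theta(x)).$$
It is $1$-Lipschitz, since $0\preceq I-NH\preceq I$. By (10) and (13), with $\theta=\theta(x)$,

$$\rho(x)\lesssim\mu(B(\Pi(x),R_0))\,e^{R_0|\theta|-N|\theta|^2/2}\lesssim\mu(B(\Pi(x),R_0))\,e^{-|x-\Pi(x)|}.\tag{29}$$

The function $\tau_0(z)=\sup_{B(z,R_0)}\tau$ is logconcave. By Lemma 3, (28) and (29),
$$\tau_0(x)\gtrsim\nu(x),\qquad\tau_0(\Pi(x))\gtrsim\nu(x)e^{|x-\Pi(x)|}.$$
Therefore $\tau_0(z)\gtrsim\nu(x)e^{|x-z|}$ for every $z$ on the segment $[x,\Pi(x)]$.

Put $R_2=R_0+R_1+1$ and $m(y)=\mu(B(y,R_2))$. From (29) and the upper bound in Lemma 3 we conclude that

$$\begin{aligned}\rho(x)&\lesssim m(y)e^{-|x-y|}&&\text{if }|y-\Pi(x)|\le1,\\\nu(x)&\lesssim m(y)e^{-|x-y|}&&\text{if }\operatorname{dist}(y,[x,\Pi(x)])\le1.\end{aligned}\tag{30}$$

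Let $A$ be a nonempty closed set, let $d(x)=\operatorname{dist}(x,A)$, and let $L>R_2+3$. Put
$$Z=\{L\le d\le2L\},\qquad Y=\{0<d\le3L\},$$
and let $Z_t$ be the closed $t$-neighborhood of $Z$. Let $f=1$ where $d\le L$, $f=2-d/L$ on $Z$, and $f=0$ where $d\ge2L$.

The function $f\circ\Pi$ is $1/L$-Lipschitz. It is constant on $B(x,1)$ unless $\Pi(x)\in Z_1$. Averaging the first line of (30) over $y\in B(\Pi(x),1)$, we get

$$\operatorname{Lip}\big(f\circ\Pi|_{B(x,1)}\big)\rho(x)\lesssim\frac1L\int_{Z_2}m(y)e^{-|x-y|}dy.$$

Next, $L|f(x)-f(\Pi(x))|$ is at most the length of $Z\cap[x,\Pi(x)]$. This length is bounded by a constant times the volume of the $1$-neighborhood of that intersection. The second line of (30) and (28) therefore give

$$|f(x)-f(\Pi(x))|\,(\mu_B(x)+\nu(x))\lesssim\frac1L\int_{Z_2}m(y)e^{-|x-y|}dy.$$

Integrate both estimates in $x$, and apply (27) to $f\circ\Pi$. Since $m(y)\le\int_{B(y,R_2+1)}\mu_B$, we obtain

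$$\left|\int f(\mu_B-\nu)\right|\lesssim\frac1L\int_{Z_2}m\lesssim\frac1L\int_Y\mu_B.$$

Using (28) once more, we have, with positive constants $c_1,c_2$ depending only on $r$,

$$\int_{d\le3L}\nu-\int_A\mu_B=\int f(\nu-\mu_B)+\int_Y\big((1-f)\nu+f\mu_B\big)\ge\Big(c_1-\frac{c_2}L\Big)\int_Y\mu_B.$$

Choose $L=L(r)$ so that the last expression is nonnegative.

We use the theorem of Strassen (1965): if two probability measures on $R^r$ satisfy $P_1(A)\le P_2(A+B(0,t))$ for all closed $A$, then they have a coupling concentrated on $|x-y|\le t$. Thus $\mu_B$ and $\nu$ can be coupled within distance $3L$. Since $\mu$ and $\mu_B$ can be coupled within distance $1$, Theorem 1 holds with $C(r)=3L+1$. □

## 6 The case of sums of dependent random variables

**Theorem 3.** *The random vector $\xi$ is $\alpha$-zero-free in each of the following cases, whatever the value of $m$.*

(a) *$\xi=D\eta$, where the columns of the $r\times m$ matrix $D$ have norm at most $d$. The vector $\eta$ takes finitely many values with nonnegative integer components, and $E\prod_jy_j^{\eta_j}\ne0$ whenever all $y_j\ne0$ and $|\arg y_j|<\alpha_0$. Here $\alpha=\alpha_0/d$.*

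(b) *$\xi=\sum_{j=1}^mf_j(\eta_j)$, where the range of each $f_j$ has diameter at most $d$. The sequence $\eta_1,\dots,\eta_m$ is a Markov chain whose transition densities $p_j(x,y)$, with respect to some probability measures $\pi_j$, satisfy $\inf p_j\ge\epsilon\sup p_j$, where $0<\epsilon\le1$. Here $\alpha=\epsilon^2/(2d)$.*

**Proof.** For (a), substitute $y_j=\exp(z^TD_j)$, where $D_j$ is the $j$th column of $D$.

For (b) we use an elementary form of the contraction of complex cones (see Rugh, 2010). Let $|\operatorname{Im}z|<\alpha$. Put $h_m=1$ and
$$w_j=e^{z^Tf_j}h_j,\qquad h_{j-1}(x)=\int p_j(x,y)w_j(y)\,\pi_j(dy).$$
We show by backward induction that the values of $h_j$ are nonzero and lie in a sector of opening $\epsilon-\epsilon^2/2$.

If this holds for $j$, then after a rotation $0\le\arg w_j\le\epsilon$. Hence $\operatorname{Re}h_{j-1}>0$, and $\tan\arg h_{j-1}(x)$ is the average of $\tan\arg w_j$ under the probability measure proportional to $p_j(x,\cdot)\operatorname{Re}w_j\,d\pi_j$. All these measures dominate $\epsilon$ times one fixed probability measure. The averages therefore lie in an interval of length
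$$(1-\epsilon)\tan\epsilon\le\frac{\epsilon(1-\epsilon)}{1-\epsilon/2}\le\epsilon-\frac{\epsilon^2}2.$$
Since $\arctan$ is $1$-Lipschitz, the induction is complete. Finally $M(z)=Ew_1(\eta_1)\ne0$. □

Case (b) with $\epsilon=1$ contains all sums of independent random vectors with supports of diameter at most $d$.

Case (a) holds with $\alpha_0=\pi/2$ for strongly Rayleigh measures, that is, those whose generating polynomial has no zero with all variables in the open upper half plane. Indeed, the homogenized polynomial has the same property (Borcea, Brändén, Liggett, 2009, Theorem 4.5), and by homogeneity the half plane may be rotated. This class contains independent $0,1$-valued variables, sampling without replacement, weighted random spanning trees and determinantal measures with Hermitian kernels.

By the theorem of Heilmann, Lieb (1972), case (a) also holds with $\alpha_0=\pi/2$ when $\eta$ indicates the vertices covered by a random matching of a finite graph. Here a matching is chosen with probability proportional to the product of its nonnegative edge weights.

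**Remark 1.** The existence of a coupling (4) with a logconcave distribution passes to limits in distribution. The pairs $(\xi,\zeta)$ form a tight sequence, and a weak limit of logconcave measures is logconcave (Borell, 1974). In particular, $\eta$ in case (a) may have independent Poisson components, with $\alpha_0=\pi$.

**Remark 2.** The uniform distribution on $\{0,\pi/\alpha\}^r$ is $\alpha$-zero-free. If $|\xi-\zeta|\le\delta$ and $\zeta$ has convex support, then the center of the cube is within $2\delta$ of a vertex. Hence $\delta\ge\pi\sqrt r/(4\alpha)$. Thus the order $1/\alpha$ in (4) is best possible, and the constant must depend on $r$.

## 7 Applications

Let $\mathbf 1$ denote the vector whose components are all equal to one.

**Theorem 4.** *Let $\xi\in R^r$ have bounded support and be $\alpha$-zero-free, and put $\delta=C(r)/\alpha$.*

(a) *For closed sets $A_1,\dots,A_k$ and positive weights $\lambda_i$ with sum $1$,*
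$$P\Big(\xi\in\sum_i\lambda_iA_i+B(0,2\delta)\Big)\ge\prod_iP(\xi\in A_i)^{\lambda_i}.$$

(b) *There is a logconcave c.d.f. $G$ such that $G(z-\delta\mathbf 1)\le F(z)\le G(z+\delta\mathbf 1)$ for all $z$. Hence, for every $p$, the feasible set of problem (1) lies between the convex feasible sets obtained with the constraints $G(Tx-\delta\mathbf 1)\ge p$ and $G(Tx+\delta\mathbf 1)\ge p$.*

(c) *Suppose that the support is finite. Let $v^*$ be the optimum value of (1), and let $v(t)$ be the optimum value of (3) with each $s_i$ replaced by $s_i+t\mathbf 1$. If the latter problem has an optimal solution $(\bar u,\bar z)$ for $t=2\delta$, then*
$$v(0)\le v^*\le v(2\delta)\le v(0)+2\delta\,\mathbf 1^T\bar z.$$

**Proof.** Take $\zeta$ from Theorem 1. Then $P(\xi\in A_i)\le P(\zeta\in A_i+B(0,\delta))$. By the Prékopa–Leindler inequality, the weighted geometric mean of the latter probabilities is at most $P(\zeta\in\sum\lambda_iA_i+B(0,\delta))$. A second use of (4) proves (a). For (b), let $G$ be the c.d.f. of $\zeta$.

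In (c), the first inequality is weak duality, since (2) is a relaxation of (1). By linear programming duality, problem (2) with the points $s_i+2\delta\mathbf 1$ has an optimal solution $(x,\lambda)$ of value $v(2\delta)$. By (b),
$$F(Tx)\ge G\Big(\sum_i\lambda_i(s_i+\delta\mathbf 1)\Big)\ge\prod_iG(s_i+\delta\mathbf 1)^{\lambda_i}\ge\prod_iF(s_i)^{\lambda_i}\ge p.$$
Thus $x$ is feasible in (1), and $v^*\le v(2\delta)$. The last inequality holds because $(\bar u,\bar z)$ is feasible in (3). □

For example, suppose that $r$ resources serve $m$ customers whose demands satisfy either condition of Theorem 3. If a safety stock of $2\delta$ per resource is included in the convexified problem, then each of its feasible solutions meets the prescribed reliability level. This stock depends neither on $m$ nor on $p$, while the standard deviation of the total demand may grow like $\sqrt m$.
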